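# Compass-Free Localization and Estimation in Planar Sensor Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sensors share a compass, $t$ rounds of relative measurements with noise variance $\sigma^2$ localize a planar grid of $n$ sensors with mean-square error of order $(\sigma^2/t)\log n$. This paper shows that the compass is unnecessary. We consider a square grid deformed by an unknown map of bounded distortion. Each sensor has an unknown heading and measures the positions and headings of its neighbors in its own frame. The noise is independent, has mean zero and variance at most $\sigma^2$, and is otherwise arbitrary. Suppose that $t\ge C(1+\sigma^2)$, where $C$ depends on the distortion but not on $n$. We prove that, in a frame fixed by two corner sensors, every heading can be estimated with mean-square error $O(\sigma^2/t)$. Every position, including that of a static target seen by a nearby sensor, can be estimated with mean-square error $O((\sigma^2/t)\log n)$. Both rates are minimax optimal. The proof constructs exactly unbiased estimators of relative headings and squared distances at every scale. The constants are large, and no bound on running time is claimed.

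## I. Introduction

A sensor's observation of a target is useful to the rest of a network only if the network knows where the sensor is and which way it faces. Atanasov, Tron, Preciado, and Pappas [1] showed that localization from repeated relative measurements can be combined with target estimation. Their relative measurements are noisy differences of sensor configurations. For positions, this model requires all sensors to use the same coordinate axes, that is, a *compass*. Their guarantees concern a fixed network as the number of rounds grows. We ask what is possible when there is no compass, the number of rounds is fixed, and the network is arbitrarily large.

There are two obstacles. First, a compass cannot be recovered from relative headings alone. On a planar grid with smooth heading noise of any fixed strength, these measurements say asymptotically nothing about the relative heading of distant sensors [2].

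Second, heading errors create bias. If a unit complex number $\hat r$ estimates a heading $r$, then
$$\operatorname{Re}\mathbb E[\hat r\bar r]=1-\tfrac12\mathbb E|\hat r-r|^2 .$$
Displacements rotated by estimated headings are therefore too short on average, and this error accumulates linearly with distance. Any fixed residual bias per hop eventually dominates a logarithmic variance. We show that both obstacles can be overcome.

***Assumptions and contributions.*** The measurement graph is a square grid, and the true positions are an unknown bi-Lipschitz image of it. Neighbors measure relative poses with independent, zero-mean noise of variance at most $\sigma^2$. For $t\ge C(1+\sigma^2)$ rounds, we prove the following.

- The relative heading of any two sensors has an exactly unbiased estimator with variance $O(\sigma^2/t)$, however far apart they are.
- The distance between sensors $\ell$ hops apart can be estimated with mean-square error $O((\sigma^2/t)\log(1+\ell))$. This order cannot be improved even with a compass.
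- All sensor poses and a nearby static target can be estimated in a common frame at the minimax rates.

The estimators need no knowledge of the noise distribution. They pool measurements over many hops, and one step is a nonconvex fit. Our results thus concern attainable accuracy, not communication or computation.

***Related work.*** With a compass the problem is linear, and the optimal variance is an effective resistance. Barooah and Hespanha [3] showed that it grows logarithmically with distance in planar networks. Xiong et al. [4] obtained logarithmic scaling for cooperative localization by analyzing the Fisher information. Such an analysis does not supply an estimator at a fixed noise level.

Algorithms for networks without a compass appear in [5], [6] and in pose graph optimization [7], [8]. Knuth and Barooah [9] studied error growth along a chain of relative poses. For range measurements, [10] and [11] give perturbation bounds whose constants depend on the network. We know of no earlier estimator that attains the scaling law of [3] on planar grids of unknown geometry, without a compass and with a bounded number of rounds.

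The closest probabilistic work is that of Abbe et al. [2] on synchronization over compact groups. They prove the planar impossibility result above, and they use products along paths to obtain positive results in three or more dimensions. The physical idea behind our heading bound is Mermin's observation that a planar crystal can have long-range orientational order [12]. See [13] for a rigorous version for a Gibbs measure.

The bias is an instance of the incidental parameter problem [14]. Higher-order orthogonalization with sample splitting [15] removes it to any fixed order, which for panel data requires the number of rounds to grow as a power of $n$. We also split samples, but we use polynomial identities that leave no remainder. We borrow stress matrices from rigidity theory [16]. The recursion over scales is in the spirit of Gács's construction for reliable computation [17].

***Paper organization.*** Sec. II describes the model. Sec. III develops the recursion and proves the heading bound. Sec. IV obtains the sharp bound for distances. Sec. V treats the joint problem and gives the lower bounds. The proofs are collected in the appendices.

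## II. Problem Formulation

Identify the plane with $\mathbb C$. Cut $Q=[0,L]^2$, where $L\ge2$ is an integer, into unit squares, and label $n=L^2$ sensors by their centers. We call $|i-j|$ the *nominal distance* between sensors $i$ and $j$. Sensors at nominal distance one are neighbors. Sensor $i$ has an unknown position $x_i\in\mathbb C$ and an arbitrary unknown heading $r_i\in\mathbb C$ with $|r_i|=1$.

**Assumption (Bounded Distortion).** *For a known $\beta\ge2$ and an unknown map $\Psi:Q\to\mathbb C$, we have $x_i=\Psi(i)$ and*
$$\beta^{-1}|\xi-\xi'|\le|\Psi(\xi)-\Psi(\xi')|\le\beta|\xi-\xi'|\qquad(\xi,\xi'\in Q).$$

Such a configuration $x$ is called *admissible*. The assumption determines each distance only up to a constant factor.

In each round $\tau=1,\dots,t$, sensor $i$ measures the pose of each neighbor $j$ in its own frame:
$$s_{ij}(\tau)=\bar r_i(x_j-x_i)+\epsilon_{ij}(\tau),\qquad q_{ij}(\tau)=\bar r_ir_j+\epsilon'_{ij}(\tau).\tag{1}$$
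The pairs $(\epsilon_{ij}(\tau),\epsilon'_{ij}(\tau))$ are independent across $(i,j,\tau)$. Each component has mean zero and variance at most $\sigma^2$. The distributions may be unknown and may differ between edges. Angular noise $\bar r_ir_je^{\mathrm i\vartheta}$, such as von Mises noise, fits (1) after division by $\mathbb Ee^{\mathrm i\vartheta}$, provided this number is known and nonzero.

A static target $y\in\mathbb C$ is observed by a given sensor $i$ with $|y-x_i|\le\beta$:
$$z_i(\tau)=\bar r_i(y-x_i)+v_i(\tau).\tag{2}$$
The $v_i(\tau)$ are independent of each other and of the noise in (1), with mean zero and variance at most $\sigma^2$.

The measurements are invariant under a common rigid motion. The *network frame* is defined by $x_{a_1}=0$ and $x_{a_2}>0$, where $a_1,a_2$ are the two ends of the bottom row.

**Problem (Compass-Free Localization and Estimation).** *Estimate all $x_i$, all $r_i$, and $y$ in the network frame, with errors of the best possible order, from a number of rounds that need not grow with $n$.*

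We write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm for arrays. The *error* of an estimator $\hat U$ of $U$ is $\|\hat U-U\|$. Put $\nu=\sigma/\sqrt t$. Constants $c,C>0$ depend only on $\beta$ and on any subscripts. A *box* is a square in $Q$ of side at least $2$ made of unit squares. Distances between sensors are nominal unless positions are written.

## III. Heading Estimation

If $\hat U$ and $\hat W$ are independent and unbiased with errors $\delta$ and $\delta'$, then $\hat U\hat W$ is unbiased and
$$\|\hat U\hat W-UW\|\le|U|\delta'+|W|\delta+\delta\delta'.\tag{3}$$
Hence, along a simple path $i_0,\dots,i_k$, the expressions
$$\prod_{j<k}q_{i_ji_{j+1}}\qquad\text{and}\qquad\sum_{j<k}q_{i_0i_1}\cdots q_{i_{j-1}i_j}\,s_{i_ji_{j+1}}\tag{4}$$
are unbiased for $\bar r_{i_0}r_{i_k}$ and $\bar r_{i_0}(x_{i_k}-x_{i_0})$. Their variance can grow exponentially in $k$, so we use them only on short paths. On larger scales we use rigidity.

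Put $R=\lceil40\beta^2\rceil$. Choose a unit of length, applied to both labels and positions, and cut the plane into *cells* of side one. Group the cells into square *tiles* of side $\lambda\ge R$. A *region* is a union of at most $J$ tiles in $Q$ that is connected through shared sides. A *mesh* consists of one sensor, called a node, from the central square of side $1/3$ of each cell of a region. Its *links* are the pairs of nodes at distance at most $2R$.

**Lemma 1.** *Let $P$ be a set of at most four nodes of a mesh, and put $\kappa_i=1/(1+\operatorname{dist}(i,P))$. Let $H$ be a Hermitian matrix supported on $P\times P$, with $H\mathbf 1=0$ and entries of modulus at most one. For every admissible $\tilde x$ there are real link weights $|w_{ij}|\le C_J\lambda\kappa_i$ whose weighted Laplacian $\Omega$ satisfies $(H-\Omega)\tilde x=0$.*

We will take $\tilde x$ to be a *pilot* estimate computed from separate data. A *defect* on a set $P$ is a linear functional $\alpha(x)=\sum_{i\in P}\alpha_ix_i$ with $\alpha(\mathbf 1)=\alpha(\tilde x)=0$. Let $\Gamma_P(x)$ be the array of all products $\overline{(x_j-x_i)}(x_{j'}-x_{i'})$ with indices in $P$.

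**Lemma 2.** *Fix $\tilde x$ with $|\tilde x_j-\tilde x_i|\ge1/(16\beta)$ for some $i,j\in P$. Let $\alpha,\alpha'$ be defects on $P$ with coefficients of modulus at most one. Two independent unbiased estimates of $\Gamma_P(x)$ with error at most $\delta$ yield an unbiased estimate of $\overline{\alpha(x)}\alpha'(x)$ with error at most*
$$C_{|P|}\,\delta\,\bigl(\delta+|\Gamma_P(x)-\Gamma_P(\tilde x)|\bigr).$$

The real and imaginary parts of an entry of $\Gamma$ have the form $x^*Hx$ with $H$ as in Lemma 1. That lemma gives the exact identity
$$x^*Hx=\sum_{\text{links}}w_{ij}|x_i-x_j|^2+x^*(H-\Omega)x,\qquad\sum_{\text{links}} w_{ij}^2\le C_J\lambda^2\log\lambda.\tag{5}$$
The first term combines many short distances, so their noise averages out. The second is a sum of products of defects, which Lemma 2 estimates with a second-order error. A poor pilot increases the variance but causes no bias.

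We iterate (5) over scales. The *vectors* of a triple of distinct sensors at scale $\ell$ are its headings $r_i$ and its *baselines* $(x_j-x_i)/\ell$. Put $c_0=1/(2\beta)$. A *sketch with errors $(\varepsilon,\eta,\zeta)$* consists of unbiased estimates of $\bar UW$ for all vectors $U,W$ of the triple, such that:

1. the error is at most $\varepsilon$ if $U$ and $W$ are baselines;
2. the error is at most $\eta\max(|W|,c_0)$ if $U$ is the heading of one sensor and $W$ is a baseline joining the other two;
3. every error is at most $\zeta$.

Each step of the recursion consumes several independent sketches from the scale below. To keep the number of rounds bounded, we obtain independence from different parts of the network. A *list at scale $\ell$* is a multiset of triples of diameter at most $3R\ell$, such that every closed disc of radius $\ell/A$ contains at most $T$ *terminals*. A terminal is an occurrence of a sensor in a triple, and $A,T$ are constants fixed in Appendix B. A list in a box $S$ *can be sketched* if its triples have mutually independent sketches computed from the measurements inside $S$.

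**Lemma 3.** *There are an integer $b\ge2$ and constants $C_1,\zeta_*>0$, depending only on $\beta$, with the following property. Let $\ell\ge A$, and let the side of the box $S$ be an integer multiple of $b\ell$. Suppose that every list in $S$ at scale $\ell$ can be sketched with errors $\varepsilon,\eta,\zeta\le\zeta_*$. Then, with no additional rounds, every list in $S$ at scale $b\ell$ can be sketched with errors*
$$\varepsilon'=b^{-3/4}\varepsilon,\qquad\eta'=\eta+C_1\varepsilon,\qquad\zeta'=\tfrac12\zeta+C_1(\eta+\varepsilon).\tag{6}$$

The error in shape thus decays geometrically, and the heading error grows by a summable amount.

**Theorem 1.** *Suppose that $x$ is admissible and $t\ge C(1+\sigma^2)$. For any sensors $i,j,l$ in a box of side $\lambda$, the measurements (1) inside the box yield unbiased estimators of*
$$\bar r_ir_j,\qquad\bar r_i(x_l-x_j),\qquad\overline{(x_j-x_i)}(x_l-x_i)$$
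*with errors at most $C\nu$, $C\nu\lambda$, and $C\nu\lambda^{5/4}$, respectively.*

The first bound does not depend on $\lambda$ or $n$. It is consistent with [2] because the estimator also uses the position measurements $s_{ij}$.

## IV. Localization from Relative Poses

The recursion loses a constant factor at each scale, so Theorem 1 gives distances only with error $C\nu\lambda^{1/4}$. To remove this loss, we apply (5) once, to the mesh of all sensors in the box. Its first term then has the optimal variance. We expand the second term into local products of defects at dyadic scales. Theorem 1 and Lemma 2 estimate these accurately enough that their contributions are summable over the scales.

**Theorem 2.** *Suppose that $x$ is admissible and $t\ge C(1+\sigma^2)$. For any sensors $i,j,l$ in a box of side $\lambda$, the measurements (1) inside the box yield an unbiased estimator of $\overline{(x_j-x_i)}(x_l-x_i)$ with variance at most*
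$$C\,\frac{\sigma^2}{t}\,\lambda^2\log\lambda .$$
*Consequently, for $i\ne j$, the distance $|x_i-x_j|$ can be estimated with mean-square error at most $C(\sigma^2/t)\log(1+|i-j|)$.*

The proofs use the rounds only to form a bounded number $B$ of independent, low-noise copies of (1). If the noise is Gaussian with known covariance $\Sigma$, such copies can be made from one measurement. Draw $g_1,\dots,g_B$ independently from $\mathcal N(0,B\Sigma)$, and add $g_k-B^{-1}\sum_jg_j$ to obtain the $k$th copy. In that case a single round suffices whenever $\sigma\le c$.

## V. Joint Localization and Target Estimation

In the network frame, with $d=|x_{a_2}-x_{a_1}|$,
$$x_i=\frac{\overline{(x_{a_2}-x_{a_1})}(x_i-x_{a_1})}{d},\qquad r_i=\frac{\overline{(x_{a_2}-x_{a_1})}\,r_i}{d}.\tag{7}$$
Theorems 1 and 2 estimate each quantity on the right. The sensor that observes the target then reports
$$\hat y=\hat x_i+\hat r_i\,\frac1t\sum_{\tau=1}^tz_i(\tau).\tag{8}$$

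**Theorem 3.** *Suppose that $x$ is admissible and $t\ge C(1+\sigma^2)$. There are estimators based on (1) and (2) such that, in the network frame and for all $i$,*
$$\mathbb E|\hat r_i-r_i|^2\le C\frac{\sigma^2}t,\qquad\mathbb E|\hat x_i-x_i|^2\le C\frac{\sigma^2\log n}t,\qquad\mathbb E|\hat y-y|^2\le C\frac{\sigma^2\log n}t.$$

The next result shows that these orders are optimal. Each bound in it holds for every estimator, in the worst case over admissible configurations, headings, and targets.

**Theorem 4.** *Let all noise terms be independent circular Gaussians of variance $\sigma^2$, and let $t\ge\sigma^2$.*

*(a) For $i\neq j$, the mean-square error for $|x_i-x_j|$ is at least $c(\sigma^2/t)\log(1+|i-j|)$, even if the sensors share a compass.*

*(b) The mean-square errors for $\bar r_ir_j$ with $i\ne j$, and for $r_j$ in the network frame, are at least $c\sigma^2/t$.*

*(c) If $|i-a_1|\ge L/2$, the mean-square errors for $x_i$ and for a target observed by sensor $i$ are at least $c(\sigma^2/t)\log n$.*

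## VI. Conclusion

On planar grids of bounded distortion, a compass improves the optimal localization error by at most a constant factor once $t\ge C(1+\sigma^2)$. In the same regime, the network recovers all headings with an accuracy that does not depend on its size. Only independence and the first two moments of the noise are used.

It remains open whether these rates can be reached by a one-hop iteration such as the Jacobi algorithm of [1], and with constants small enough for practice. It would also be of interest to decide whether a bounded number of rounds suffices without the relative heading measurements.

## Appendix A: Proofs of Lemmas 1 and 2

An *infinitesimal rigid motion* is a map $\rho(\xi)=\mathrm i\omega\xi+p$ with $\omega\in\mathbb R$ and $p\in\mathbb C$. Let $e(u)$ denote the symmetric gradient of a vector field $u$. We use the $L^1$ Korn–Poincaré inequality [18]: if $u$ is Lipschitz on a disc $B$ of radius $s$, some infinitesimal rigid motion $\rho$ satisfies
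$$\int_B|u-\rho|\le Cs\int_B|e(u)|.\tag{9}$$

*Proof of Lemma 1.* Constants may depend on $J$. Let $D$ be the region and let $\Psi$ be a bi-Lipschitz map defining $\tilde x$. For a complex vector $v$ on the mesh, define the strains
$$e_{ij}(v)=\operatorname{Re}\bigl[\overline{(v_i-v_j)}(\tilde x_i-\tilde x_j)\bigr].$$
We claim that there is one infinitesimal rigid motion $\rho$ such that, for every node $a$,
$$|v_a-\rho(\tilde x_a)|\le C\sum_{\text{links}}\frac{|e_{ij}(v)|}{1+|i-a|}.\tag{10}$$

*Local rigidity.* Let $\mathcal N_a$ be the set of nodes within distance $R$ of $a$. All pairs in it are links. Put $\mathcal E_a=\sum_{i,j\in\mathcal N_a}|e_{ij}(v)|$.

By invariance of domain, the image under $\Psi$ of a disc of radius $s$ contains the disc of radius $s/\beta$ about the image of its center. The tile of $a$ contains a square of side $R/2$ that contains $a$. The image of this square contains a disc of radius $10\beta$, each point of which is within $\beta$ of some $\tilde x_i$ with $i\in\mathcal N_a$. Hence three of these positions span a triangle of area at least one.

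The three strains of this triangle determine $v$ on its vertices, up to an infinitesimal rigid motion, to within $C\mathcal E_a$. For any other node of $\mathcal N_a$, the vectors to the three vertices are bounded and their differences are the sides of the triangle. They therefore form a matrix with least singular value at least $c$. So there is an infinitesimal rigid motion $\rho_a$ with
$$|v_i-\rho_a(\tilde x_i)|\le C\mathcal E_a\qquad(i\in\mathcal N_a).$$
If $0<|a-a'|\le3$, comparing at $\tilde x_a$ and $\tilde x_{a'}$ gives $|\rho_a-\rho_{a'}|\le C(\mathcal E_a+\mathcal E_{a'})$ on the image of the cell of $a$.

*Interpolation.* Take a partition of unity $\{\chi_a\}$ on $\Psi(D)$ with Lipschitz constants at most $C$, where $\chi_a$ is supported in the image of the disc of radius $2$ about $a$. Put $u=\sum_a\chi_a\rho_a$ and $\mathcal E'_a=\sum_{|a'-a|\le3}\mathcal E_{a'}$. Since $e(\rho_a)=0$ and $\sum_a\nabla\chi_a=0$,
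$$|u(\tilde x_a)-v_a|\le C\mathcal E'_a,\qquad|e(u)|\le C\mathcal E'_a\ \text{ on the image of the cell of }a.\tag{11}$$

*Chaining.* We use a standard chain of discs (cf. [19]). Move at unit speed from $a$ to the center of its tile, continue through centers of adjacent tiles to the center of a fixed tile, and stay there. This gives a path $\gamma:[0,J\lambda]\to D$ such that $D$ contains the disc of radius $s/(2J)$ about $\gamma(s)$.

Put $s_k=J\lambda\vartheta^k$, and let $B_k\subset\Psi(D)$ be the disc of radius $s_k/(2J\beta)$ about $\Psi(\gamma(s_k))$. For a constant $\vartheta<1$ close enough to one, consecutive discs share a disc of radius $cs_k$. The disc $B_0$ does not depend on $a$.

Let $\rho^k$ be given by (9) on $B_k$. The map $\rho^k-\rho^{k+1}$ is affine, and $B_k$ lies within $Cs_k$ of $\tilde x_a$. Hence
$$|\rho^k(\tilde x_a)-\rho^{k+1}(\tilde x_a)|\le\frac C{s_k}\int_{B_k\cup B_{k+1}}|e(u)|.$$
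Since $u$ is Lipschitz, $\rho^k(\tilde x_a)\to u(\tilde x_a)$. Summing over $k$ gives
$$|u(\tilde x_a)-\rho^0(\tilde x_a)|\le C\int_{\Psi(D)}\frac{|e(u)(\xi)|}{|\xi-\tilde x_a|}\,d\xi .$$
Together with (11), this proves (10) with $\rho=\rho^0$.

*Duality.* The real-linear functional $\phi(v)=\operatorname{Re}v^*H\tilde x$ vanishes on infinitesimal rigid motions, because $H\mathbf 1=0$ and $\tilde x^*H\tilde x$ is real. The vector $H\tilde x$ is supported on $P$ and has norm at most $C\lambda$. By (10),
$$|\phi(v)|\le C\lambda\sum_{\text{links}}\kappa_i|e_{ij}(v)|.$$
The Hahn–Banach theorem gives real weights $|w_{ij}|\le C\lambda\kappa_i$ with $\phi(v)=\sum w_{ij}e_{ij}(v)=\operatorname{Re}v^*\Omega\tilde x$ for all complex $v$. Thus $H\tilde x=\Omega\tilde x$. ∎

*Proof of Lemma 2.* Put $E=x_j-x_i$ and $\tilde E=\tilde x_j-\tilde x_i$, and write $\alpha,\alpha'$ for $\alpha(x),\alpha'(x)$. Then
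$$|\tilde E|^2\,\bar\alpha\alpha'=(\bar\alpha E)(\bar E\alpha')-\bigl(|E|^2-|\tilde E|^2\bigr)(\bar\alpha\alpha').$$
A defect is a combination of differences of positions. So each of the four bracketed factors is an affine function of $\Gamma_P(x)$, and each vanishes at $x=\tilde x$. Each is therefore a linear function of $\Gamma_P(x)-\Gamma_P(\tilde x)$, with norm at most $C_{|P|}$. In each product, estimate the first factor from the first estimate of $\Gamma_P(x)$ and the second factor from the second. Divide by $|\tilde E|^2$ and apply (3). ∎

Below, pilots minimize continuous functions over the admissible configurations, which form a compact set modulo translations. They can therefore be chosen measurably. In Lemma 1 we always take the feasible weights of least norm.

## Appendix B: Proofs of Lemma 3 and Theorem 1

Put $T=17(6R+3)^4+3$ and $A=100T$. In a list at any scale $\ell$, each triple comes within $10R\ell$ of fewer than $N$ others, where $N$ depends only on $R,T,A$. The list can thus be colored with $N$ colors so that triples of equal color are more than $10R\ell$ apart.

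*Proof of Lemma 3.* Let $b\ge RAN$ be a multiple of $AN$, to be chosen later. In this proof $C$ does not depend on $b$. We use $\ell$ as the unit of length. Consider a colored list at scale $b\ell$.

*Regions.* Cut $S$ into *blocks* of side $b/A$, each block into $N\times N$ tiles, and each tile into cells. For a triple $P$ of color $k$, take the smallest rectangle of blocks containing $P$. The region of $P$ consists of the $k$th row and $k$th column of tiles in every block of this rectangle, together with the whole of each block that contains a terminal of $P$.

This region is connected and has at most $J=((3RA+2)N)^2$ tiles, a bound independent of $b$. Rectangles of equal color are disjoint, and a block holds at most $T$ terminals. Hence each cell lies in at most $T+2$ regions: one for its row, one for its column, and $T$ for its block.

*Meshes.* Choose a mesh in each region so that every node is more than $2/A$ from all other nodes of all meshes and from all terminals. This can be done greedily. The central square of a cell contains at least $\ell^2/16$ sensors. At most $2T+2$ discs must be avoided there, and each contains at most $25\ell^2/A^2$ sensors.

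*The finer list.* For each $P$, include the following triples:

- 17 copies of every triple of nodes of its mesh with diameter at most $3R$, called the *mesh triples*;
- for each terminal $a$ of $P$, one *attachment* $\{a,a',a''\}$, where $a'$ is the node of this mesh in the cell of $a$ and $a''$ is its node in an adjacent cell.

A disc of radius $1/A$ that contains a node contains no other sensor of these triples, and a node occurs at most $T$ times. Any other such disc contains only old terminals, each of which now occurs exactly once, so it too contains at most $T$ terminals. We have therefore built a list at scale $\ell$.

Take independent sketches of this list. The sketch of $P$ will use only the triples included for $P$, so the new sketches will be independent. Fix $P$ from now on. An *edge* is the difference of positions of nodes in cells that share a side. Its modulus lies in $[c_0,2\beta]$. Every difference of node positions is a sum of edges and has modulus at most $Cb$.

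*Step 1: crude estimates.* Let $U,W$ be vectors of mesh triples. Join these triples by a shortest sequence of mesh triples in which consecutive members intersect, at nodes $i_1,\dots,i_k$. Then
$$\bar UW=(\bar Ur_{i_1})(\bar r_{i_1}r_{i_2})\cdots(\bar r_{i_k}W),$$
and the factors belong to distinct triples. By (3) and linearity, one copy of the mesh triples gives an unbiased estimate of $\bar UW$, with error at most $C_b\zeta$, whenever $U,W$ are node headings or differences of node positions. We choose $\zeta_*\le1$ so that this error is at most one.

*Step 2: shape estimates.* Let $U,W$ be edges. If they join the same two nodes, read $\bar UW$ from a sketch. Otherwise take a shortest sequence of edges $U=e_0,\dots,e_{k+1}=W$ in which consecutive members share a node. The pairs $(e_j,e_{j+1})$ span distinct mesh triples. With $\pi=\prod_{j=1}^k|e_j|^2$ and any $p>0$,
$$\bar UW=\frac1p\prod_{j=0}^k\bar e_je_{j+1}+\Bigl(1-\frac\pi p\Bigr)\bar UW.\tag{12}$$
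Use one copy to estimate the first product and a second to estimate $\pi$, reading $|e_j|^2$ from the triple of $(e_j,e_{j+1})$. Both errors are at most $C_b\varepsilon$. Use a third copy for the crude estimate of the last factor $\bar UW$. Let $p$ be the real part of an estimate of $\pi$ from a fourth copy, clipped to $[c_0^{2k},(2\beta)^{2k}]$.

Given $p$, the resulting estimate of (12) is unbiased. Both $1-\pi/p$ and its estimate have norm at most $C_b\varepsilon$, so the total error is at most $C_b\varepsilon$. By linearity, four copies give an unbiased estimate of the array $\Gamma(x)$ of the whole mesh with error at most $C_b\varepsilon$.

*Step 3: noise reduction.* Copies 1–12 give three independent such estimates $\hat\Gamma^0,\hat\Gamma^1,\hat\Gamma^2$. Let the pilot $\tilde x$ minimize $|\Gamma(\tilde x)-\hat\Gamma^0|$ over admissible configurations. Since $x$ is admissible, $\|\Gamma(x)-\Gamma(\tilde x)\|\le C_b\varepsilon$.

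Let $E,E'$ be differences of node positions, and apply (5) to the real and imaginary parts of $\bar EE'$. Read each squared link length from a fixed triple of copy 13. A triple serves at most three links, so the first term of (5) has conditional error at most $Cb\sqrt{\log b}\,\varepsilon$.

The matrix $H-\Omega$ has norm at most $C_b$ and annihilates $\mathbf 1$ and $\tilde x$. By its spectral decomposition, the second term of (5) is a combination of squared moduli of defects. Lemma 2, applied to $\hat\Gamma^1$ and $\hat\Gamma^2$, estimates it without conditional bias and with overall error at most $C_b\varepsilon^2$. For $\zeta_*$ small enough, we obtain an unbiased estimate of $\bar EE'$ with error at most $C\theta$, where
$$\theta=b\sqrt{\log b}\;\varepsilon .$$

*Step 4: the terminals.* For a terminal $a$, put $U_a=x_a-x_{a'}$ and $e_a=x_{a''}-x_{a'}$. Let $p_a$ be the real part of an estimate of $|e_a|^2$ from copy 14, clipped to $[c_0^2,4\beta^2]$. Put $g_a=1-|e_a|^2/p_a$, so that $|g_a|\le C$ and $\|g_a\|\le C\varepsilon$. Each *terminal vector* $U\in\{U_a,r_a\}$ satisfies
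$$U=\frac{\bar e_aU}{p_a}\,e_a+g_a\,(\bar r_{a'}U)\,r_{a'}.\tag{13}$$
The scalars $\bar e_aU$ and $\bar r_{a'}U$ are estimated by the sketch of the attachment of $a$.

The vectors of $P$ at scale $b\ell$ are the headings $r_a$ and the baselines $(U_a-U_d+E)/b$, where $a,d\in P$ and $E=x_{a'}-x_{d'}$. It is therefore enough to estimate products of terminal vectors and differences of node positions.

A product of two vectors at the same terminal is read from its attachment, except that $\bar r_ar_a=1$ is known. In every other product, substitute (13) for each terminal vector and expand. Apart from factors $1/p_a$, each resulting term contains:

- at most one entry from each of two distinct attachments;
- at most two factors $g$, which we estimate from copies 15 and 16;
- one product of node headings or differences of node positions.

If the term has no factor $g$, the last product involves only differences, and we estimate it by Step 3. Otherwise we estimate it by Step 1 from copy 17. Given copy 14, the estimated factors of each term are independent and unbiased. Hence the sum is unbiased.

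It remains to bound the errors. In a term with a factor $g$, the last product involves a heading and has modulus at most $Cb$. Such a term and its estimate both have norm at most $Cb\varepsilon\le C\theta$. In the term without $g$, Step 3 contributes at most $C\theta$, and an attachment entry $\bar e_aU_a$ contributes at most $Cb\varepsilon$. The only other source of error is an entry $\bar e_ar_a$. Since $|e_a|\ge c_0$, its estimate equals $(1+\mu_a)\bar e_ar_a$ with $\|\mu_a\|\le\eta$. Thus, up to terms of norm at most $C\theta$:

- products that involve no heading are estimated exactly;
- $\bar r_aW$ is estimated by $(1+\bar\mu_a)\bar r_aW$, when $W$ is a difference of node positions or $W=U_d$ with $d\ne a$;
- $\bar r_ar_d$ is estimated by $(1+\bar\mu_a)(1+\mu_d)\bar r_ar_d$, for $d\neq a$.

The remaining product $\bar r_aU_a$ has error at most $\zeta$. It does not occur when $r_a$ is paired with a baseline joining the other two terminals. Dividing baselines by $b$, we obtain a sketch with errors
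$$C\theta/b^2,\qquad\eta+C\theta,\qquad\zeta/b+C\eta+C\theta .$$
Fix $b$ so large that $C\sqrt{\log b}/b\le b^{-3/4}$, and then fix $\zeta_*$ and $C_1$. This gives (6). ∎

*Proof of Theorem 1.* Let $M\ge0$ be the largest integer with $\lambda b^{-M}\ge A$, or $M=0$ if there is none. Put $\ell_m=\lambda b^{m-M}$, so that $2\le\ell_0<Ab$.

Form $2N$ disjoint batches of $\lfloor t/(2N)\rfloor$ rounds and average within each batch. Given a list at scale $\ell_0$, assign two batches to each color. In each triple choose a sensor $o$, and apply (4) along shortest paths inside the bounding rectangle of the triple. Each batch gives an unbiased estimate of $\bar r_oU$ for every vector $U$ of the triple. The paths have bounded length, so the error is at most $C\nu$. The identity $\bar UW=\overline{(\bar r_oU)}(\bar r_oW)$, with one batch for each factor, gives a sketch with $\varepsilon_0,\eta_0,\zeta_0\le C\nu$. Different triples use disjoint measurements, so these sketches are independent.

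The solution of (6) satisfies $\varepsilon_m\le C\nu b^{-3m/4}$ and $\eta_m,\zeta_m\le C\nu$ for all $m$. These numbers stay below $\zeta_*$ if the constant in $t\ge C(1+\sigma^2)$ is large enough. Lemma 3 can then be applied $M$ times.

A single triple in the box that contains $i,j,l$ is a list at scale $\ell_M=\lambda$. Its sketch has $\zeta_M\le C\nu$ and $\varepsilon_M\le C\nu\lambda^{-3/4}$. Multiplying its baselines by $\lambda$ gives the three bounds. ∎

## Appendix C: Proof of Theorem 2

If $\lambda<R$, Theorem 1 gives the variance bound. Otherwise regard the box $S$ as a single tile whose mesh consists of all its sensors. Let $P$ be the set of the given sensors. It suffices to estimate $x^*Hx$ for $H$ as in Lemma 1. Split the rounds into three groups, numbered $0,1,2$, of $\lfloor t/3\rfloor$ rounds each. The admissible pilot $\tilde x$ will be computed from group $0$, as specified in Step 3. Let $w$ and $\Omega$ be given by Lemma 1.

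Estimate each squared link length in (5) from group $1$, using Theorem 1 in a box of bounded side within $S$. Each estimate has error at most $C\nu$ and is independent of all but $C$ of the others. Given the pilot, the first term of (5) thus has an unbiased estimate with variance at most $C\nu^2\lambda^2\log\lambda$. We now treat the second term.

*Step 1: interpolation.* Choose $K$ with $2\lambda\le2^K<4\lambda$. For $0\le k\le K$ and $h=2^k$, fix a maximal set $\mathcal O_k$ of sensors in $S$ with mutual distances at least $h$. Then $\mathcal O_0$ contains every sensor of $S$, and $\mathcal O_K$ contains one. Give each $o\in\mathcal O_k$ a partner $o'$ in $S$ with $h/16\le|o-o'|\le h$. These sensors and their partners are the *landmarks* of level $k$. They do not depend on the data.

Let $\varphi\ge0$ be a smooth, compactly supported function equal to one on the disc of radius $\beta(2R+2)$ about the origin. Define
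$$\chi_o(\xi)=\frac{\varphi((\xi-\tilde x_o)/h)}{\sum_{p\in\mathcal O_k}\varphi((\xi-\tilde x_p)/h)}.$$
Near every segment $[\tilde x_i,\tilde x_j]$ of a link, the denominator is at least one and has at most $C$ nonzero terms. Define
$$x^{(k)}_i=\sum_{o\in\mathcal O_k}\chi_o(\tilde x_i)\Bigl[x_o+\frac{\tilde x_i-\tilde x_o}{\tilde x_{o'}-\tilde x_o}(x_{o'}-x_o)\Bigr].$$
The map $x\mapsto x^{(k)}$ is linear and fixes $\mathbf 1$ and $\tilde x$. The value $x^{(k)}_i$ involves only landmarks within $Ch$ of $i$. The coefficient of each landmark has the form $g(\tilde x_i)$, where $|\nabla^jg|\le Ch^{-j}$ for $j=0,1,2$ near the link segments.

The weights are real, and $(\Omega\tilde x)_i=(H\tilde x)_i=0$ for $i\notin P$. So the linear term of Taylor's formula cancels at such $i$, and
$$\Bigl|\sum_jw_{ij}\bigl(g(\tilde x_i)-g(\tilde x_j)\bigr)\Bigr|\le\begin{cases}C\lambda\kappa_ih^{-2},&i\notin P,\\ C\lambda h^{-1},&i\in P.\end{cases}\tag{14}$$

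*Step 2: expansion into defects.* Put $u^k=x-x^{(k)}$. Each coordinate of $u^k$ is a defect with bounded coefficients. Since $x^{(K)}$ lies in the span of $\mathbf 1$ and $\tilde x$, we may replace $x$ by $u^K$ in the second term of (5). Telescoping gives
$$x^*(H-\Omega)x=(u^K)^*Hu^K-(u^0)^*\Omega u^0-\sum_{k<K}\operatorname{Re}\,(u^k+u^{k+1})^*\,\Omega\,\bigl(x^{(k)}-x^{(k+1)}\bigr).\tag{15}$$
Write each inner product as a sum over the row index $i$. Assign the first term to level $K$ and the second to level $0$.

Let $P_{k,i}$ consist of $i$, together with the members of $P$ and the landmarks of levels $k$ and $\min(k+1,K)$ that lie within $C_22^k$ of $i$. For a large enough constant $C_2$, this set contains every sensor on which the summand $(k,i)$ depends, for every admissible pilot. It has at most $C$ elements, and it contains two sensors at distance at least $2^k/16$.

Put $m_{k,i}=\kappa_i+2^k\,\mathbb 1_{\{i\in P\}}$. By (14) and (15),
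$$x^*(H-\Omega)x=\sum_{k=0}^K\sum_i\lambda\,m_{k,i}\,F_{k,i},\tag{16}$$
where $F_{k,i}$ is the real part of a sum of at most $C$ products $\overline{\alpha(2^{-k}x)}\,\alpha'(2^{-k}x)$. Here $\alpha,\alpha'$ are defects on $P_{k,i}$ with coefficients of modulus at most $C$. For the first term of (15), this uses $4^K\le4\lambda2^K$.

*Step 3: estimation.* Write $\Gamma_{k,i}(x)=\Gamma_{P_{k,i}}(2^{-k}x)$. A product involving four sensors is a difference of two products involving three. By Theorem 1, group $j\in\{0,1,2\}$ therefore gives an unbiased estimate $\hat\Gamma^j_{k,i}$ of $\Gamma_{k,i}(x)$ with error at most
$$\delta_k=C\nu\,2^{-3k/4}.$$
It uses only a box of side at most $C2^k$ that contains $P_{k,i}$ and lies in $S$. Choose $C_3$ so that the boxes of $(k,i)$ and $(k,i')$ are disjoint when $|i-i'|>C_32^k$. Define the deterministic weights
$$W_{k,i}=m_{k,i}\sum_{|i'-i|\le C_32^k}m_{k,i'}.$$
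We have $\sum_i\kappa_i^2\le C\log\lambda$, and the sum of $\kappa_i$ over any disc of radius $C_32^k$ is at most $C2^k$. It follows that
$$\sum_iW_{k,i}\le C4^k\log\lambda,\qquad\sum_{k,i}2^{-k}W_{k,i}\,\delta_k^2\le C\nu^2\log\lambda.\tag{17}$$

Now let $\tilde x$ minimize
$$\sum_{k,i}2^{-k}W_{k,i}\,\bigl|\Gamma_{k,i}(\tilde x)-\hat\Gamma^0_{k,i}\bigr|^2$$
over admissible configurations, and put $\Delta_{k,i}=\Gamma_{k,i}(x)-\Gamma_{k,i}(\tilde x)$. The true configuration is a competitor, so the triangle inequality and (17) give
$$\sum_{k,i}2^{-k}W_{k,i}\,\mathbb E|\Delta_{k,i}|^2\le C\nu^2\log\lambda.\tag{18}$$

Estimate $F_{k,i}$ by Lemma 2 from $\hat\Gamma^1_{k,i}$ and $\hat\Gamma^2_{k,i}$. Given the pilot, this estimate is unbiased with error at most $f_{k,i}=C\delta_k(\delta_k+|\Delta_{k,i}|)$. Let $\Xi_k$ be the difference between the estimated and the true level-$k$ sum in (16). Summands with disjoint boxes are conditionally independent. Using $2f_{k,i}f_{k,i'}\le f_{k,i}^2+f_{k,i'}^2$ for the other pairs, we get
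$$\|\Xi_k\|^2\le C\lambda^2\delta_k^2\sum_iW_{k,i}\bigl(\delta_k^2+\mathbb E|\Delta_{k,i}|^2\bigr).$$
Different levels need not be independent. By the Cauchy–Schwarz inequality, the relation $2^{k/2}\delta_k^2=C\nu^22^{-k}$, and (17)–(18),
$$\Bigl\|\sum_k\Xi_k\Bigr\|^2\le C\sum_k2^{k/2}\|\Xi_k\|^2\le C\nu^4\lambda^2\log\lambda .$$

For every value of the pilot, the estimates of the two terms of (5) have conditional means that add up to $x^*Hx$. Their sum is therefore unbiased. Since $\nu\le1$, its variance is at most $C\nu^2\lambda^2\log\lambda$.

Finally, let $d=|x_i-x_j|$, and let $\hat D$ be the real part of the estimate of $d^2$ in a box of side at most $1+|i-j|$. Then $|\sqrt{\max(\hat D,0)}-d|\le|\hat D-d^2|/d$ and $d\ge|i-j|/\beta$. This gives the bound for distances. ∎

## Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Work in the box $Q$. The distance $d$ in (7) lies in $[(L-1)/\beta,\beta(L-1)]$. Let $\hat d$ be its estimate from Theorem 2, clipped to this interval. Then $\|\hat d-d\|\le C\nu\sqrt{\log L}$.

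The numerators in (7) have estimates with errors at most $C\nu L\sqrt{\log L}$ and $C\nu L$, by Theorems 2 and 1 respectively. For either numerator $G$,
$$\frac{\hat G}{\hat d}-\frac Gd=\frac{\hat G-G}{\hat d}+\frac Gd\cdot\frac{d-\hat d}{\hat d}.$$
Since $|x_i|\le CL$ and $|r_i|=1$, this gives $\|\hat x_i-x_i\|\le C\nu\sqrt{\log L}$ and $\|\hat r_i-r_i\|\le C\nu$. Replace $\hat r_i$ by a nearest point of the unit circle, which at most doubles its error. Then (8) gives
$$\|\hat y-y\|\le\|\hat x_i-x_i\|+\beta\|\hat r_i-r_i\|+\nu\le C\nu\sqrt{\log n}.\qquad∎$$

*Proof of Theorem 4.* We use Le Cam's two-point bound [20]. If two data distributions have Kullback–Leibler divergence at most $1/2$ and the estimands differ by $D$, every estimator has mean-square error at least $D^2/16$ under one of them. Here the divergence is $t/\sigma^2$ times the squared distance between the vectors of means in one round.

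The first hypothesis is always $\Psi(\xi)=\xi$ with all headings equal to one. Under both hypotheses we place the target at the position of its observer, so (2) contributes nothing to the divergence.

(a) Put $\ell=|i-j|$ and $\phi(\xi)=\log(1+\min(|\xi-i|,\ell))$. For the second hypothesis, keep the headings and take
$$\Psi(\xi)=\xi+\delta\,\frac{j-i}{\ell}\,\phi(\xi),\qquad\delta=\frac{c\nu}{\sqrt{\log(1+\ell)}}.$$
For small $c$ we have $\delta\le1/2$. Since $\phi$ is 1-Lipschitz and $\beta\ge2$, this configuration is admissible. The squared increments of $\phi$ over the grid edges sum to at most $C\log(1+\ell)$, so the divergence is at most $1/2$ for small $c$. The distance $|x_i-x_j|$ changes by $\delta\log(1+\ell)=c\nu\sqrt{\log(1+\ell)}$. The headings agree under the two hypotheses, so revealing them does not help.

(b) For the second hypothesis, multiply $r_j$ alone by $e^{\mathrm ic\nu}$. At most twelve means change, each by at most $c\nu$, and the network frame is unchanged. Both estimands change by at least $c\nu/2$.

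(c) In the network frame, $|x_i|=|x_i-x_{a_1}|$, and $y=x_i$ under both hypotheses. Apply (a) to the pair $(a_1,i)$ and to the estimators $|\hat x_i|$ and $|\hat y|$. ∎
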